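# The Price of Descent in Dynamic Sampling SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahamou and Goldfarb choose the batch size and the step size of SGD so that each iteration lowers the true objective. We ask how many samples this requirement costs. On an $m$-strongly convex problem with condition number $\kappa$ and gradient variance $\sigma^2$, unrestricted SGD reaches a small accuracy $\epsilon$ with order $\sigma^2/(m\epsilon)$ samples. We show that requiring descent multiplies this number by order $\sqrt\kappa$. The lower bound covers every batch-size and step-size rule, including rules that know the objective. Steps that never pass the minimizer on the search line, such as that of Bahamou and Goldfarb, lose a full factor $\kappa$. The factor $\sqrt\kappa$ is attained on quadratic and self-concordant objectives by nearly doubling their idealized step and making the sampling test stricter. The bounds match up to $\log\kappa$ at a single accuracy, and up to a constant on average over accuracies.

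## 1 Introduction

Consider the minimization of an expected loss

$$F(x)=\mathbb E[\ell(x;\xi)]$$

by an iteration of the form

$$x_{k+1}=x_k-t_kg_k,\tag{1}$$

where $g_k$ is the average of $b_k$ freshly sampled gradients at $x_k$.

Classical SGD fixes $t_k$ and $b_k$ in advance and lets $F(x_k)$ fluctuate. Bahamou and Goldfarb (2019) instead increase $b_k$ until $g_k$ passes an *acute-angle test*. They then compute $t_k$ from the slope and curvature of $F$ along $g_k$. Both choices are made so that the step decreases $F$, and their convergence theorem counts the resulting iterations.

We count samples, and we optimize over both choices. *Among all methods of the form (1) that never increase $F$, what is the smallest possible number of samples?*

## 2 Related work

Adaptive batch sizes were studied by Byrd et al. (2012), using the norm test, and by Bollapragada et al. (2018), using the inner product test. Line searches along random gradient estimates were analyzed by Cartis and Scheinberg (2018) with exact function values, and by Paquette and Scheinberg (2020) with estimated ones. Berahas et al. (2026) survey the oracle models involved.

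The noise term in the work bound of Byrd et al. is $\kappa\sigma^2/(m\epsilon)$. For SGD with averaging it is $\sigma^2/(m\epsilon)$ (Stich, 2019). We know of no earlier descent method of the form (1) that improves on the factor $\kappa$, and of no lower bound separating all such methods from SGD.

Greedy learning rates are known to be too small under noise. Wu et al. (2018) call this short-horizon bias. Collins-Woodfin et al. (2024) show, in a high-dimensional limit, that an idealized exact line search can be arbitrarily slower than a tuned constant step. These are the closest antecedents of Theorem 1(b).

We borrow three ideas. Hiding information in rare samples is a standard lower-bound device (see Arjevani et al., 2023). Raydan and Svaiter (2002) observed that doubling the exact step on a quadratic turns the gradient toward the top eigenvector. The Moreau envelope was used as a potential for SGD by Davis and Drusvyatskiy (2019).

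## 3 Our contributions

- Every descent method of the form (1) needs $\Omega(\sqrt\kappa\,\sigma^2/(m\epsilon))$ samples in the worst case, already on quadratics with additive noise.
- With the step of Bahamou and Goldfarb, or with exact line search, $\Omega(\kappa\sigma^2/(m\epsilon))$ samples are needed under every batch-size rule. The same holds, for small $\epsilon$, with bounded batches and any descent step.
- An over-relaxed step combined with a stricter test has leading sample complexity $O(\sqrt\kappa\log(2\kappa)\,\sigma^2/(m\epsilon))$. The logarithm disappears on average over accuracies, where we prove a matching lower bound.

## 4 An Over-Relaxed Dynamic Sampling Method

### 4.1 Definitions and notation

Let $x^*$ minimize $F$, and write

$$\Delta_k=F(x_k)-F(x^*),\qquad y_k=\nabla F(x_k),\qquad \rho_k=g_k^Ty_k,\qquad \delta_k=\sqrt{g_k^T\nabla^2F(x_k)g_k}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

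**Definition 1.** A *descent method* is an iteration (1) that chooses $b_k\ge1$, observes the batch, and then chooses $t_k\ge0$ with $F(x_{k+1})\le F(x_k)$. Its choices may be randomized and may depend on the past, on $F$, and on the sampling distribution.

Let $K(\epsilon)$ be the first $k$ with $\Delta_k\le\epsilon$. We measure cost by

$$N(\epsilon)=\sum_{k<K(\epsilon)}b_k,\qquad \bar N(\epsilon)=\sum_{k<K(\epsilon)}b_k\Delta_k=\epsilon N(\epsilon)+\int_\epsilon^{\Delta_0}N(\epsilon')\,d\epsilon'.$$

The *price* of a method on a problem is

$$P=\limsup_{\epsilon\to0}\frac{m\,\mathbb E\bar N(\epsilon)}{\sigma^2\log(1/\epsilon)}.$$

If $\mathbb EN(\epsilon)\sim Q\sigma^2/(m\epsilon)$, then $P=Q$. In general, $P$ averages this multiplier over accuracies on a logarithmic scale.

### 4.2 Assumptions

1. **Hessian regularity:** $mI\preceq\nabla^2F(x)\preceq MI$ for all $x$, with $m>0$ and $\kappa=M/m$.
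2. **Sampling regularity:** given the past, sampled gradients at $x$ are i.i.d., with mean $\nabla F(x)$ and mean squared error at most $\sigma^2$, where $\sigma>0$.
3. **Function regularity:** either $F$ is quadratic and we set $\varsigma=0$, or $F$ is standard self-concordant and we set $\varsigma=1$. The latter means $|\nabla^3F(x)[h,h,h]|\le2(\nabla^2F(x)[h,h])^{3/2}$ for all $x,h$.

All proofs are in Appendix A.

### 4.3 Analysis

We begin with the lower bounds, since they dictate the form of the method.

**Theorem 1.** *Let $0<\epsilon\le\sigma^2/(16m)$. There is a quadratic problem satisfying Assumptions 1–3, with sample losses $F(x)+\xi^Tx$ and $\Delta_0=4\epsilon$, on which every descent method satisfies*

$$\mathbb P\Big(N(\epsilon)\ge\frac{Q\,\sigma^2}{512\,m\epsilon}\Big)\ge\frac12$$

*for each of the following values of $Q$:*

*(a) $Q=\sqrt\kappa$, with no further restriction;*

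*(b) $Q=(2-\theta)\kappa$, if all nonzero steps satisfy $t_k\delta_k^2\le\theta\rho_k$ for a fixed $\theta\in[1,2)$;*

*(c) $Q=\min\{\kappa,\ \sigma^2/(16m\epsilon\bar b)\}$, if $b_k\le\bar b$ for all $k$.*

*This remains true if a batch may be enlarged after its first samples have been inspected.*

On this problem all sampled Hessians are exact. The idealized step of Bahamou and Goldfarb, skipped when $\rho_k\le0$, is therefore at most $\rho_k/(\delta_k^2+\rho_k\delta_k)$ whenever it is taken. It falls under (b) with $\theta=1$, so no replacement for the acute-angle test can remove its factor $\kappa$.

Theorem 1 concerns the last constant-factor reduction of the error. If the noise may depend on $x$, one problem imposes the factor $\sqrt\kappa$ over an arbitrarily long run.

**Theorem 2.** *For each $0<\Delta_0\le\sigma^2/(6m)$, there is a quadratic on $\mathbb R^6$, with a gradient oracle satisfying Assumptions 1–3, on which every descent method satisfies*

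$$\mathbb E\bar N(\epsilon)\ge c\,\frac{\sqrt\kappa\,\sigma^2}{m}\log\frac{\Delta_0}{\epsilon}\qquad\text{for all }0<\epsilon<\Delta_0.$$

### 4.4 Step-size and batch-size strategy

By Theorem 1(b) and (c), attaining $\sqrt\kappa$ requires steps of at least $2-O(\kappa^{-1/2})$ times the exact step. It also requires batches of order at least $\sigma^2/(\sqrt{mM}\epsilon)$.

On a quadratic, twice the exact step leaves $F$ unchanged. We call this step a *reflection*. Its benefit is that it enlarges the gradient, so that later sampling tests pass with smaller batches. To quantify this, set

$$H=\nabla^2F(x^*),\qquad\lambda=\sqrt{mM},\qquad B=H+\lambda I,$$

and define three quadratic forms in the gradient:

$$a(y)=\|y\|^2,\qquad\psi(y)=y^TB^{-1}y,\qquad f(y)=\tfrac12y^TH^{-1}y.$$

For quadratic $F$, the quantity $f$ is the optimality gap, and $\psi/2$ is the difference between $F$ and a Moreau envelope of $F$.

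**Lemma 1.** *Let $F$ be quadratic, $y=\nabla F(x)$, and $g=y+e$ with $\rho=g^Ty>0$. Put $s=\rho/g^THg$, $u=\nabla F(x-sg)$ and $y^{\rm r}=\nabla F(x-2sg)$. Then $f(y^{\rm r})=f(y)$, and*

$$a(y^{\rm r})-a(y)=4u^T(u+e),\qquad \psi(y^{\rm r})-\psi(y)=\frac{4\lambda s}{1+\lambda s}\,u^TB^{-1}(u+e).$$

Without noise, neither $a$ nor $\psi$ can decrease. With noise, the step is biased because its length depends on the sample.

The following heuristic suggests the batch size. Relative noise $\nu$ creates a relative bias of order $\nu^2$. Once the gradient is large, its component in the flattest direction may be only a fraction $\kappa^{-1/2}$ of it. We therefore take $\nu^2$ of order $\kappa^{-1/2}$.

### 4.5 Over-relaxed dynamic sampling SGD

> **Algorithm 1.**
> **Input:** $x_0$, $m$, $M$, $\sigma$, and $\nu^2=c_1/\sqrt\kappa$ for a small absolute constant $c_1$.
>
> For $k=0,1,\dots$, while $y_k\ne0$:
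> 1. Average $b_k=\lceil\sigma^2/(\nu^2\|y_k\|^2)\rceil$ fresh sampled gradients to obtain $g_k$.
> 2. If $\|g_k-y_k\|>\|y_k\|/16$, set $t_k=0$. Otherwise set
> $$t_k=\frac{2\rho_k}{\delta_k^2+2\varsigma\rho_k\delta_k+m\|g_k\|^2/10}.$$
> 3. Set $x_{k+1}=x_k-t_kg_k$.

The sine of the angle between $g_k$ and $y_k$ is at most $\|g_k-y_k\|/\|y_k\|$. Step 1 thus enforces the exact acute-angle test with threshold $\nu^2$.

The algorithm is idealized, as is the one analyzed by Bahamou and Goldfarb. It uses three exact scalars, $\|y_k\|$, $\rho_k$ and $\delta_k$. The test in step 2 needs nothing more, because $\|g_k-y_k\|^2=\|g_k\|^2-2\rho_k+\|y_k\|^2$.

### 4.6 Convergence theorem

The analysis uses the potential

$$W=V-L\log f,\qquad V=\log\frac{\psi}{f}+\log\frac{a}{a+\lambda f},$$

where $L$ is a large absolute constant. An iteration with a small gradient is expensive. The main lemma says that it earns a proportionally large increase of $W$.

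**Lemma 2.** *Under Assumptions 1–3, Algorithm 1 is a descent method. There are absolute constants $c_0,c_1,L>0$ such that, if $\varsigma=0$ or $\Delta_k\le c_0\kappa^{-3}$, then*

$$\mathbb E[W(y_{k+1})-W(y_k)\mid\text{past}]\ge c\,\frac{m\Delta_k}{\|y_k\|^2}.$$

*Under the same condition, $\Delta_k/2\le f(y_k)\le2\Delta_k$ and $\Delta_{k+1}\ge c\Delta_k$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and that $\varsigma=0$ or $\Delta_0\le c_0\kappa^{-3}$. For $0<\epsilon<\Delta_0$, Algorithm 1 satisfies*

$$\mathbb EK(\epsilon)\le C\kappa\log\frac{2\kappa\Delta_0}{\epsilon},\qquad \mathbb EN(\epsilon)\le C\,\frac{\sqrt\kappa\log(2\kappa)\,\sigma^2}{m\epsilon}+\mathbb EK(\epsilon),$$

$$\mathbb E\bar N(\epsilon)\le C\,\frac{\sqrt\kappa\,\sigma^2}{m}\log\frac{2\kappa\Delta_0}{\epsilon}+C\kappa\log(2\kappa)\Delta_0.$$

*For self-concordant $F$ and arbitrary $x_0$, each bound holds after adding a finite term that depends only on $\kappa$, $\Delta_0$ and $\sigma^2/m$.*

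Together, Theorems 2 and 3 show that the smallest worst-case price of a descent method is $\Theta(\sqrt\kappa)$.

## 5 Practical considerations

We count sampled gradients and do not charge for the three exact scalars. This strengthens the lower bounds, but it means that Theorem 3 is not a guarantee for a fully sampled implementation. The margin $m\|g_k\|^2/10$ can be a fraction of order $1/\kappa$ of $\delta_k^2$, so curvature estimates would have to be precise. We have not optimized constants or run experiments.

The lower bounds concern the iteration (1). They do not cover momentum directions, or methods that follow a nonmonotone sequence and report its best point. The hard instances use rare large gradients, so lighter-tailed noise may have a lower price.

## 6 Conclusion

Relative to unrestricted SGD, the greedy adaptive step costs a factor of order at least $\kappa$ in samples, while descent itself costs only $\sqrt\kappa$. Reaching the smaller factor requires both growing batches and steps close to twice the exact one. It remains open whether the factor $\log\kappa$ can be removed at a single accuracy, and whether the upper bound extends to all smooth strongly convex functions.

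# Supplementary material

**Outline.** Sections A.1 and A.2 prove the lower bounds. Sections A.3–A.5 analyze Algorithm 1.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $d=\lceil2\kappa^2\rceil$. For $x=(z,v)\in\mathbb R\times\mathbb R^d$, set

$$F(x)=\tfrac m2z^2+\tfrac M2\|v\|^2,\qquad x_0=(z_0,0),\qquad z_0=\sqrt{8\epsilon/m}.$$

Put $\gamma=mz_0$ and $p=2\gamma^2/\sigma^2=16m\epsilon/\sigma^2\le1$. The noise is

$$\xi=(-\gamma,0)+\frac\gamma p\,\chi\,(1,\zeta),$$

where $\chi$ is Bernoulli$(p)$ and $\zeta$ is an independent, uniformly chosen signed coordinate vector in $\mathbb R^d$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le2\gamma^2/p=\sigma^2$. Call a sample *rare* if $\chi=1$.

Suppose that the method reaches accuracy $\epsilon$ using $R$ rare samples, all on distinct coordinates. We claim that $R\ge Q/8$.

Descent gives $|z_k|\le z_0$ and $\|v_k\|\le z_0/\sqrt\kappa$. Let batch $k$ contain $j_k$ rare samples, and put $h_k=\gamma/(pb_k)$. The two blocks of $g_k$ are

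$$g_k^z=mz_k-\gamma+h_kj_k\le h_kj_k,\qquad g_k^v=Mv_k+h_k\sum_{\text{rare}}\zeta.$$

The vector $v_k$ lies in the span of the earlier rare directions, so it is orthogonal to the new ones. Hence $\|g_k^v\|\ge h_k\sqrt{j_k}$. Since $t_k\ge0$,

$$z_k-z_{k+1}\le\sqrt{j_k}\,\|v_{k+1}-v_k\|.\tag{2}$$

To reach accuracy $\epsilon$, the left sides must sum to at least $z_0/2$.

*(a)* The right side of (2) is at most $2j_kz_0/\sqrt\kappa$. Thus $R\ge\sqrt\kappa/4$.

*(b)* The decrease in $F$ at step $k$ is

$$t_k\rho_k-\tfrac12t_k^2\delta_k^2\ge\frac{2-\theta}{2\theta}\,t_k^2\delta_k^2\ge\frac{2-\theta}{4}\,M\|v_{k+1}-v_k\|^2.$$

Therefore $\sum_k\|v_{k+1}-v_k\|^2\le2z_0^2/((2-\theta)\kappa)$. Summing (2) and applying Cauchy–Schwarz gives $R\ge(2-\theta)\kappa/8$.

*(c)* Consider a step that decreases $z$, so that $g_k^z>0$ and $j_k\ge1$. Descent requires $t_k\le2\rho_k/\delta_k^2$. We have

$$\rho_k=mz_kg_k^z+M^2\|v_k\|^2\le\gamma h_kj_k+M\gamma z_0,\qquad\delta_k^2\ge Mh_k^2j_k.$$

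It follows that $z_k-z_{k+1}\le2z_0(j_k/\kappa+pb_k)\le2z_0j_k(1/\kappa+p\bar b)$. Thus $R\ge\frac18\min\{\kappa,1/(p\bar b)\}$, which completes the claim.

The first $\lfloor\kappa\rfloor$ rare samples use distinct coordinates except with probability at most $\kappa^2/(2d)\le1/4$. By Markov's inequality, the first $\lfloor Q/(32p)\rfloor$ samples contain at least $Q/8$ rare ones with probability at most $1/4$. Since $Q\le\kappa$, outside these two events the claim gives

$$N(\epsilon)>\frac Q{32p}=\frac{Q\sigma^2}{512m\epsilon}.$$

The argument does not depend on how the sample stream is divided into batches. ∎

### A.2 Proof of Theorem 2

On $\mathbb R^3\times\mathbb R^3$, let $F(z,v)=\frac m2\|z\|^2+\frac M2\|v\|^2$. Start with $v_0=0$ and gap $\Delta_0$. On the initial level set, $p=3m^2\|z\|^2/\sigma^2$ is at most $1$. At points of this set with $z\ne0$, the oracle returns

$$(0,Mv)+\frac{m\chi}{p}\big(z+\|z\|\zeta,\ \|z\|\zeta'\big),$$

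where $\chi$ is Bernoulli$(p)$ and $\zeta,\zeta'\sim\mathcal N(0,I/3)$, all independent. Elsewhere it returns the exact gradient. The oracle is unbiased, with variance at most $3m^2\|z\|^2/p=\sigma^2$.

Consider a step from $(z,v)$ to $(z_+,v_+)$, with gap $\Delta$ and batch size $b$. Let $j$ samples have $\chi=1$. If $j=0$, then $z_+=z$. Given $j\ge1$, the direction is proportional to

$$\big(\sqrt j\,z/\|z\|+\zeta,\ \alpha v+\zeta'\big),$$

where $\alpha$ is a scalar and $\zeta,\zeta'$ again have the law above.

Let $\zeta_\perp$ and $\zeta'_\perp$ be their projections on fixed planes orthogonal to $z$ and $v$, respectively. Descent gives $\|v_+-v\|\le2\sqrt{2\Delta/M}$. Therefore

$$\|z_+-z\|\le2\sqrt{\frac{2\Delta}M}\;\frac{\sqrt j+\|\zeta\|}{\|\zeta'_\perp\|},\qquad \|z_+\|\ge\|z\|\,\frac{\|\zeta_\perp\|}{\sqrt j+\|\zeta\|}.$$

The second inequality bounds the distance from the origin to the line on which $z_+$ lies. In particular, $z_+\ne0$ almost surely.

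The reciprocal norm of a planar Gaussian is integrable. Using $\log(\|z\|/\|z_+\|)\le\|z_+-z\|/\|z_+\|$ and $\mathbb Ej=pb$, we obtain

$$\mathbb E\Big(\log\frac{\|z\|}{\|z_+\|}\Big)_+\le C\,\frac{\sqrt{\Delta/M}}{\|z\|}\,pb\le C\,\frac{m\,b\Delta}{\sqrt\kappa\,\sigma^2},$$

where the last step uses $\|z\|\le\sqrt{2\Delta/m}$.

If $K(\epsilon)=\infty$ with positive probability, then $\mathbb E\bar N(\epsilon)=\infty$. Otherwise the logarithms over $k<K(\epsilon)$ sum to at least $\frac12\log(\Delta_0/\epsilon)$. Summing the conditional bounds proves the theorem. ∎

### A.3 Proof of Lemma 1

Write $\langle p,q\rangle_*=p^TB^{-1}q$, with norm $\|\cdot\|_*$. We have $u=y-sHg$, $u^Tg=0$ and $y^{\rm r}=2u-y$. Symmetry of a parabola about its minimizer gives $f(y^{\rm r})=f(y)$. Also,

$$a(y^{\rm r})-a(y)=4u^T(u-y)=4u^T(u+e).$$

Since $B^{-1}H=I-\lambda B^{-1}$,

$$\langle u,u-y\rangle_*=\lambda s\langle u,g\rangle_*=\lambda s\big(\langle u,u+e\rangle_*-\langle u,u-y\rangle_*\big).$$

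Solve for $\langle u,u-y\rangle_*$ and use $\psi(y^{\rm r})-\psi(y)=4\langle u,u-y\rangle_*$. ∎

### A.4 Proof of Lemma 2

We use the following facts about a standard self-concordant $F$ (Nesterov, 2004, Theorems 4.1.6–4.1.8). Let $R^2=h^T\nabla^2F(x)h$ and $D=F(x+h)-F(x)-\nabla F(x)^Th$. Then $D\ge R-\log(1+R)$. If $R<1$, then also

$$D\le-R-\log(1-R),\qquad(1-R)^2\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq(1-R)^{-2}\nabla^2F(x).\tag{3}$$

**Notation.** We drop the index $k$ and condition on the past. Rescaling $x$ preserves self-concordance, function values and $\sigma^2/m$. We may therefore assume $M=1$, so that $m=\lambda^2=1/\kappa$. In Steps 1–5, the constants $c,C$ do not depend on $c_1$ or $L$.

- The quantities $a,\psi,f$ are evaluated at $y$, and $r=mf/a$.
- $e=g-y$ and $\hat e=\|e\|/\|y\|$. Thus $\mathbb Ee=0$ and $\mathbb E\hat e^2\le c_1\lambda$.
- $\mathcal A=\{\hat e\le1/16\}$ is the event that a step is taken.
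- $\mathcal G=\{\hat e^2\le2c_1\lambda\}$. We have $\mathbb P(\mathcal G)\ge1/2$, and $\mathcal G\subset\mathcal A$ for small $c_1$.
- $\beta=m\|g\|^2/(10\delta^2+m\|g\|^2)$, which lies in $[m/11,\,1/11]$.

The spectral bounds on $H$ give, for every vector,

$$2mf\le a\le2f,\qquad\lambda f\le\psi\le2f.\tag{4}$$

On $\mathcal A$ we have $|\rho/a-1|\le1/16$ and $\frac23\rho\le\|g\|^2\le\frac32\rho$.

**Step 1: descent.** On $\mathcal A$, the decrease in $F$ is at least

$$t\rho-\frac{t^2\delta^2}{2(1-\varsigma t\delta)}=\beta t\rho>0.\tag{5}$$

For $\varsigma=0$ this is exact. For $\varsigma=1$ it follows from $t\delta<1$, (3), and $-R-\log(1-R)\le R^2/(2(1-R))$.

In Steps 2–5 we take $\varsigma=0$, and all pointwise statements are made on $\mathcal A$.

**Step 2: basic estimates for the reflection.** With $s,u,y^{\rm r}$ as in Lemma 1, put

$$\tau=\frac{s}{1+\lambda s},\qquad\varphi=\frac{f(u)}f=1-\frac{s\rho}{2f}\in[0,1].$$

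Cauchy–Schwarz gives $\rho^2\le\psi\,g^TBg\le\frac32\psi(\delta^2+\lambda\rho)$. Since $\tau=\rho/(\delta^2+\lambda\rho)$ and $s\rho\le2f$, we get

$$\tau\le2\psi/a,\qquad s\le3f/a.\tag{6}$$

By Lemma 1, $\psi(y^{\rm r})/\psi=1+A+Y$, where

$$A=\frac{4\lambda\tau}\psi\|u\|_*^2,\qquad Y=\frac{4\lambda\tau}\psi\langle u,e\rangle_*.$$

Using (6), $\|u\|_*^2\le2f$ and $\lambda\|e\|_*^2\le\|e\|^2$, we find

$$A\le16r/\lambda,\qquad Y^2\le8A\hat e^2,\qquad|Y|\le A/2+4\hat e^2.\tag{7}$$

**Step 3: the second term of $V$.** Lemma 1 and (4) give

$$a(y^{\rm r})\ge a+2\|u\|^2-2\|e\|^2\ge a(1+4r\varphi-2\hat e^2).\tag{8}$$

Let $\omega=r/(r+\lambda)$. For $q\in[-\frac12,2]$, the derivative of

$$q\longmapsto\log\frac{a(1+q)}{a(1+q)+\lambda f}$$

lies in $[\omega/9,\,4\omega]$. Since $r\le1/2$, the reflection changes the second term of $V$ by at least $\omega(cr\varphi-C\hat e^2)$. Because $\omega\lambda\le r$, the expectation of this change over $\mathcal A$ is at least

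$$c\,\omega r\,\mathbb E[\varphi1_{\mathcal G}]-Cc_1r.\tag{9}$$

**Step 4: the first term of $V$.** Put $Z=\log(1+A+Y)$. We combine bounds on $\mathbb E[Z1_{\mathcal A}]$ with (9) to show

$$\mathbb E\big[(V(y^{\rm r})-V(y))1_{\mathcal A}\big]\ge r\big(c_2\,\mathbb E[\varphi1_{\mathcal G}]-Cc_1\big)\tag{10}$$

for an absolute constant $c_2>0$.

*Case 1: $r>\lambda/256$.* By (7), $Z\ge-8\hat e^2$. Hence $\mathbb E[Z1_{\mathcal A}]\ge-8c_1\lambda\ge-Cc_1r$. Here $\omega\ge1/257$, so (9) gives (10).

In the two remaining cases $r\le\lambda/256$. Then (6) and (7) give $\lambda s\le1$, $s\le2\tau\le4\psi/a$, $A\le1/16$, and

$$(A+Y)^2\le2A^2+16A\hat e^2\le A/4.$$

Since $\log(1+q)\ge q-q^2$ for $q\ge-1/2$,

$$Z\ge\tfrac34A+Y.\tag{11}$$

Let $\delta_0=\sqrt{y^THy}$ and $s_0=a/\delta_0^2\ge1$ be the values of $\delta$ and $s$ at $e=0$. The bounds on $s$ apply to $s_0$, so $\lambda a\le\delta_0^2\le a$. Both $|\delta/\delta_0-1|$ and $|\rho/a-1|$ are at most $\|e\|/\delta_0$. Consequently,

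$$\|e\|\le\delta_0/16\quad\Longrightarrow\quad\mathcal A\text{ holds and }|s-s_0|\le Cs_0\|e\|/\delta_0.\tag{12}$$

On $\mathcal G$ we have $\|e\|\le\sqrt{2c_1}\,\delta_0$. For small $c_1$, both $s/s_0$ and $\rho/a$ then lie in $[0.9,1.1]$.

*Case 2: $r\le\lambda/256$ and $s_0<\psi/(4a)$.* On $\mathcal G$, we have $s\rho\le\psi/2$ and $\tau\ge0.45$. Since $\|Hg\|_*\le\delta$,

$$\|u\|_*\ge\sqrt\psi-s\delta=\sqrt\psi-\sqrt{s\rho}\ge c\sqrt\psi.$$

Thus $A\ge c\lambda$ on $\mathcal G$. By (7) and (11), $Z\ge A/4-4\hat e^2$. For small $c_1$ this gives $\mathbb E[Z1_{\mathcal A}]\ge c\lambda\ge cr$, and (10) follows.

*Case 3: $r\le\lambda/256$ and $s_0\ge\psi/(4a)$.* This is the only case that uses $\mathbb Ee=0$. Let $\Pi$ be the orthogonal projection onto $y^\perp$, and let $w=\Pi B^{-1}y$. The vector $w$ does not depend on the batch. From $u=y-sHy-sHe$,

$$\Pi B^{-1}u=(1+\lambda s)w-s\Pi B^{-1}He.\tag{13}$$

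Split $B^{-1}u$ into its components orthogonal and parallel to $y$, and use $\|B^{-1}H\|\le1$. This gives

$$\langle u,e\rangle_*\ge(1+\lambda s)\,e^Tw-s\|e\|^2-\hat e\sqrt\psi\,\|u\|_*.$$

The last product is at most $\frac14\|u\|_*^2+\psi\hat e^2$. Substituting into (11), and using (6) and $\tau\le s$, we obtain

$$Z\ge\frac A2+\frac{4\lambda s}\psi\,e^Tw-\frac{36\lambda f}a\,\hat e^2.\tag{14}$$

The last term contributes at least $-36c_1r$ in expectation.

On $\mathcal G$, we have $\tau\ge c\psi/a$, so $A\ge c\lambda\|u\|_*^2/a$. Applying (4) to $u$ gives $\|u\|_*^2\ge\lambda\varphi f$. Also, (13) gives $\|w\|\le\|u\|_*/\sqrt\lambda+s\|e\|$, where $s^2\|e\|^2\le2c_1(\lambda s)(sa)\le f$. Therefore, on $\mathcal G$,

$$A\ge cr\varphi,\qquad m\|w\|^2/a\le CA+2r.\tag{15}$$

It remains to bound the middle term of (14). On $\mathcal A$ we have $s\le4\psi/a\le16s_0$. Together with (12), this shows that

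$$|s1_{\mathcal A}-s_0|\le Cs_0\|e\|/\delta_0$$

for every $e$. Since $\mathbb Ee=0$,

$$\big\|\mathbb E[s1_{\mathcal A}e]\big\|=\big\|\mathbb E[(s1_{\mathcal A}-s_0)e]\big\|\le Cc_1\lambda s_0^{3/2}\sqrt a\le Cc_1\lambda\psi^{3/2}/a.$$

The expectation of the middle term over $\mathcal A$ therefore has absolute value at most

$$Cc_1\frac ma\sqrt\psi\,\|w\|\le Cc_1\Big(r+\frac{m\|w\|^2}a\Big)\le Cc_1\big(r+\mathbb E[A1_{\mathcal G}]\big).$$

The last inequality integrates (15) over $\mathcal G$. For small $c_1$, (14) now gives

$$\mathbb E[Z1_{\mathcal A}]\ge\tfrac14\mathbb E[A1_{\mathcal G}]-Cc_1r.$$

With (15) and (9), this proves (10).

**Step 5: the actual step.** The algorithm takes $t=2s(1-\beta)$. The new gradient satisfies

$$y_+=(1-\beta)y^{\rm r}+\beta y,\qquad f(y_+)=f\,\big[1-4\beta(1-\beta)(1-\varphi)\big]\ge0.6f.$$

The quantity $\beta$ is within constant factors of $ms$, and hence of $r(1-\varphi)$. Thus

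$$\log f-\log f(y_+)\ge c_3r(1-\varphi)^2$$

for an absolute constant $c_3>0$.

By (7) and (8), $\|y\|\le2\|y^{\rm r}\|$ in both the Euclidean norm and $\|\cdot\|_*$. So $\|y_+\|\ge(1-3\beta)\|y^{\rm r}\|$ in both norms. The function $V$ is decreasing in $f$, and its derivatives with respect to $\log a$ and $\log\psi$ lie in $[0,1]$. Therefore

$$V(y_+)\ge V(y^{\rm r})-Cr(1-\varphi).$$

Now use (10) and $C(1-\varphi)\le\frac12c_3L(1-\varphi)^2+C'/L$, where $C'$ is absolute. Since $y_+=y$ outside $\mathcal A$,

$$\mathbb E[W(y_+)-W(y)]\ge r\Big(\mathbb E\big[\big(c_2\varphi+\tfrac12c_3L(1-\varphi)^2\big)1_{\mathcal G}\big]-\frac{C'}L-Cc_1\Big).$$

If $c_3L\ge4c_2$, the integrand is at least $c_2/2$ on $\mathcal G$. Fixing $L$ large and $c_1$ small gives

$$\mathbb E[W(y_+)-W(y)]\ge c_2r/8.\tag{16}$$

For quadratics $f=\Delta$, so the lemma is proved when $\varsigma=0$.

**Step 6: self-concordant objectives.** Let $\varsigma=1$ and $\Delta\le c_0\kappa^{-3}$. By the lower bound on $D$, the current level set lies within $H$-distance $2\sqrt\Delta$ of $x^*$. By (3), all Hessians on it lie between $(1-C\sqrt\Delta)H$ and $(1+C\sqrt\Delta)H$. Taylor's formula then shows that $f(\nabla F(x'))$ is within a factor $1+O(\sqrt\Delta)$ of $F(x')-F(x^*)$ for every $x'$ in this set. By Step 1, the whole step stays in the set.

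For the same $y$ and $g$, let $\tilde t$ and $\tilde y_+=y-\tilde tHg$ be the step and the new gradient for the quadratic with Hessian $H$ and $\varsigma=0$. On $\mathcal A$ we have $\rho/\delta=O(\sqrt\Delta)$. Hence $t/\tilde t=1+O(\sqrt\Delta)$ and $\|\tilde tg\|_H=O(\sqrt\Delta)$. Integrating the Hessian along the step, and using Step 5, gives

$$\|y_+-\tilde y_+\|_{H^{-1}}\le C\Delta,\qquad\|\tilde y_+\|_{H^{-1}}\ge c\sqrt\Delta.$$

In particular, the new gap is at least $c\Delta$.

By (4), each of $a,\psi,f$ has relative difference at most $C\sqrt{\kappa\Delta}$ between $y_+$ and $\tilde y_+$. Thus

$$|W(y_+)-W(\tilde y_+)|\le C\sqrt{\kappa\Delta}\le C\sqrt{c_0}/\kappa.$$

Since $r\ge1/(2\kappa)$, a small $c_0$ preserves (16) with half its constant. ∎

### A.5 Proof of Theorem 3

Assume first that $\varsigma=0$ or $\Delta_0\le c_0\kappa^{-3}$. By descent, Lemma 2 applies at every iteration. By (4), $|V|\le C\log(2\kappa)$. Also, $\Delta_k\ge c\epsilon$ for $k\le K(\epsilon)$.

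Sum the inequality of Lemma 2 over $k<\min\{K(\epsilon),n\}$ and let $n\to\infty$. This gives

$$\mathbb E\sum_{k<K(\epsilon)}\frac{m\Delta_k}{\|y_k\|^2}\le C\log\frac{2\kappa\Delta_0}\epsilon.\tag{17}$$

Each summand is at least $1/(2\kappa)$, which proves the bound on $\mathbb EK(\epsilon)$.

For $j\ge0$, let $I_j=\{k:2^j\epsilon<\Delta_k\le2^{j+1}\epsilon\}$. By descent, $I_j$ is an interval of indices. Applying (17) conditionally from its first index, when it is nonempty, gives

$$\mathbb E\sum_{k\in I_j}\frac1{\|y_k\|^2}\le\frac{C\log(2\kappa)}{m\,2^j\epsilon},\qquad\mathbb E|I_j|\le C\kappa\log(2\kappa).\tag{18}$$

The batch rule satisfies $b_k\le1+C\sqrt\kappa\,\sigma^2/\|y_k\|^2$. Summing the first bound in (18) over $j$ therefore proves the bound on $\mathbb EN(\epsilon)$. The second bound gives

$$\mathbb E\sum_{k<K(\epsilon)}\Delta_k\le C\kappa\log(2\kappa)\Delta_0.$$

Together with (17), this proves the bound on $\mathbb E\bar N(\epsilon)$.

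Finally, let $\varsigma=1$ and let $x_0$ be arbitrary, with $M=1$ as before. While $\Delta_k>c_0\kappa^{-3}$, we have $\|y_k\|^2\ge2c_0\kappa^{-4}$, so $b_k\le1+C\kappa^{7/2}\sigma^2/m$. Each iteration takes a step with conditional probability at least $1/2$. By (5), that step decreases $F$ by at least

$$\frac c\kappa\,\frac{\|y_k\|^2}{1+\|y_k\|}\ge c\kappa^{-5}.$$

This initial phase therefore lasts at most $C\kappa^5\Delta_0$ iterations in expectation. Its expected contributions to $K$, $N$ and $\bar N$ are bounded in terms of $\kappa$, $\Delta_0$ and $\sigma^2/m$ alone. The preceding argument applies from the end of the phase. ∎
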